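# Optimal Approximation Factors for Temporal Difference Estimation of the Variance of the Reward To Go

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tamar, Di Castro and Mannor estimate the variance of the cumulative reward by solving projected Bellman equations for its first two moments. We determine how much this method amplifies an approximation error $\varepsilon$, and how much of the amplification is avoidable. With horizon $H$ and rewards bounded by $1/H$, its worst-case error is of order $H^2\varepsilon$, even when the second moment is represented exactly. No estimator built from bounded-degree moments of consecutive feature vectors does better. The optimal error from single transitions is of order $H\varepsilon$, and a variance-weighted temporal difference update attains it.

## 1. Introduction

Risk-sensitive criteria in Reinforcement Learning, such as the Sharpe ratio, depend on both the mean $J$ and the variance $V$ of the reward to go. Tamar, Di Castro and Mannor (2013; 2016) estimate both by Temporal Difference (TD) learning with linear features. They approximate $J$, substitute the result into the equation of Sobel (1982) for the second moment $M$, and report $\tilde M-\tilde J^2$.

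An error in representing $J$ therefore passes through two projected equations in succession. Their error bound (2013, Lemma 8) leaves the cost of this undetermined, since its norm and contraction modulus are only shown to exist. The main alternative is the *direct method*, which runs TD with the squared TD error as its reward (Sato et al., 2001; Sherstan et al., 2018). Sherstan et al. found it more robust in experiments, and left its analysis under function approximation open. Later guarantees concern convergence to the projected fixed point (Sangadi et al., 2024) or the tabular case (Peng, 2026).

For the mean, much more is known. In discounted problems, the approximation factor of Tsitsiklis and Van Roy (1997) is optimal among all estimators when the sample is small relative to the state space (Mou et al., 2020). Amortila et al. (2023) prove a related optimality of Least Squares TD (LSTD) off-policy. Perdomo et al. (2022) show that where LSTD fails to identify a realizable value function, other estimators based on low-order moments fail too.

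In this work we show that LSTD is not optimal for the variance. Our results are the following.

(a) The method of Tamar et al. amplifies the approximation error of $J$ by $(8/\pi^3+o(1))H^2$ in the worst case. Neither a fixed $\lambda<1$ nor their positive variance constraint removes the factor $H^2$.

(b) Every estimator based on moments of bounded degree, including the direct method, loses a factor of order $H^2$.

(c) Every estimator based on single transitions loses a factor of order $H$.

(d) Dividing the direct update by one plus the current variance estimate attains the factor $H$.

To our knowledge, these are the first matching upper and lower bounds on approximation factors for the variance.

Section 2 sets up the problem and states the main theorem. Section 3 proves (a), Section 4 proves (b) and (c), and Section 5 proves (d). Section 6 discusses the scope of the results.

## 2. Framework and Background

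A fixed policy induces a Markov chain on a finite set $X$, with terminal state $x^*$, transition matrix $P$, initial distribution $\zeta_0$ and deterministic reward $r:X\to\mathbb R$. Let $J(x)$, $M(x)$ and $V(x)=M(x)-J(x)^2$ be the mean, second moment and variance of the total reward from $x$. We discard states that are never visited.

**Assumption 1.** From every state, the chain terminates within $H$ steps, and $|r|\le 1/H$.

Thus $|J|\le1$ and $0\le V\le1$. Let $q(x)$ be the expected number of visits to $x$, and put $\bar\tau=\sum_xq(x)$, $\mu=q/\bar\tau$ and $\nu=\zeta_0/\bar\tau$.

Throughout, $\mathbb E$ averages over one transition $x\sim\mu$, $x'\sim P(\cdot|x)$. Functions on $X$ are extended by zero at $x^*$. We abbreviate $f=f(x)$ and $f'=f(x')$, and write $\|f\|^2=\mathbb Ef^2$. Since $q=\zeta_0+qP$,

$$\mathbb E[f-f']=\textstyle\sum_x\nu(x)f(x).\tag{1}$$

Applying (1) to $f^2$ gives two expressions for the Dirichlet norm:

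$$D(f)^2\triangleq2\,\mathbb E[f(f-f')]=\textstyle\sum_x\nu(x)f(x)^2+\mathbb E(f-f')^2 .$$

Its use in the analysis of TD follows Ollivier (2018) and Liu and Olshevsky (2021). The next lemma collects standard estimates, proved in Appendix A.

**Lemma 2.** *Let $\kappa=\big(2\sin\frac{\pi}{2(H+1)}\big)^{-1}\sim H/\pi$. For all $f,g$,*

$$|\mathbb E[g(f-f')]|\le D(g)\|f\|,\qquad D(f)\le2\|f\|,\qquad\|f\|\le\kappa D(f).$$

An *instance* is a chain together with features $\phi=(\phi_J,\phi_M)$. Each block is linearly independent, and the blocks span spaces $S_J$ and $S_M$. Let $\varepsilon_J$ and $\varepsilon_M$ be the $\|\cdot\|$-distances from $J$ to $S_J$ and from $M$ to $S_M$. We consider two classes of instances satisfying Assumption 1:

- $\mathcal C_2(H,\varepsilon)$ consists of those with $\varepsilon_J,\varepsilon_M\le\varepsilon$.
- $\mathcal C_\infty(H,\varepsilon)$ is the subclass in which $M\in S_M$ and some element of $S_J$ is within $\varepsilon$ of $J$ at every state.

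To isolate approximation error, we give estimators unlimited data.

**Definition 3.** A *one-step estimator* receives the law of $(\phi,r,\phi',\mathbf 1\{x'=x^*\})$. It returns an arbitrary function of the feature vector as its estimate $\hat V$. It has *degree $k$* if it uses only the numbers

$$\mathbb E\big[h(r,\mathbf 1\{x'=x^*\})\,p(\phi,\phi')\big],$$

where $h$ is any function and $p$ is any polynomial of degree at most $k$.

One-step estimators correspond to the aliased model of Amortila et al. (2023). Degree two is an analogue of the linear estimators of Perdomo et al. (2022).

Below, $c$ and $H_0$ denote positive absolute constants that may change between statements.

**Theorem 4.** *Let $H\ge H_0$ and $\varepsilon>0$. Up to absolute constant factors, the smallest achievable worst-case value of $\|\hat V-V\|$ is as follows.*

| Estimators | Instances | Optimal error |
|---|---|---|
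| Degree 2 | $\mathcal C_\infty(H,\varepsilon)$ | $\min\{1,H^2\varepsilon\}$ |
| Degree $k$, for any $k\ge2$ | $\mathcal C_2(H,\varepsilon)$ | $\min\{1,H^2\varepsilon\}$ |
| All one-step estimators | Either class | $\min\{1,H\varepsilon\}$ |

The next three sections prove this theorem.

## 3. Approximation Error of the Projected Equation

The LSTD and TD(0) algorithms of Tamar et al. converge to the functions $\tilde J\in S_J$ and $\tilde M\in S_M$ satisfying

$$\begin{aligned}\mathbb E[g(\tilde J-\tilde J'-r)]&=0&&\forall g\in S_J,\\ \mathbb E[g(\tilde M-\tilde M'-r^2-2r\tilde J')]&=0&&\forall g\in S_M.\end{aligned}\tag{2}$$

The true $J$ and $M$ satisfy these equations for every $g$. We set $\tilde V=\tilde M-[\tilde J]^2$, where $[\cdot]$ clips to $[-1,1]$. This estimator has degree two.

**Proposition 5.** *We have $D(\tilde J-J)\le4\varepsilon_J$, $\|\tilde J-J\|\le(1+2\kappa)\varepsilon_J$, and*

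$$\|\tilde V-V\|\le(1+2\kappa)\Big(\varepsilon_M+\big(2+4\kappa^2/H\big)\varepsilon_J\Big).$$

*Proof.* We use the usual Galerkin argument. Let $S$ be a subspace, $\tilde y\in S$ and $d=\tilde y-y$. Suppose that $\mathbb E[g(d-d')]=\mathbb E[gz]$ for all $g\in S$, where $z$ is a function of the transition. Let $\Pi y$ be the projection of $y$ onto $S$, and test with $s=\tilde y-\Pi y$. By Lemma 2,

$$\tfrac12D(s)^2\le D(s)\|y-\Pi y\|+\kappa D(s)(\mathbb Ez^2)^{1/2}.$$

Hence $\|d\|\le(1+2\kappa)\|y-\Pi y\|+2\kappa^2(\mathbb Ez^2)^{1/2}$.

For $y=J$ we have $z=0$. This gives the second claim, and also $D(d)\le D(s)+2\varepsilon_J\le4\varepsilon_J$. For $y=M$ we have $z=2r(\tilde J-J)'$, so $(\mathbb Ez^2)^{1/2}\le2\|\tilde J-J\|/H$. Finally, $\|[\tilde J]^2-J^2\|\le2\|\tilde J-J\|$. ∎

After clipping $\tilde V$ to $[0,1]$, this gives the upper bounds in the first two rows of Theorem 4.

The coefficient of $\varepsilon_J$ is asymptotic to $8H^2/\pi^3$. The next proposition shows that this constant is exact. It also covers the multistep equations of Tamar et al., which are recalled with the proof in Appendix B.

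**Proposition 6.** *Fix $\lambda\in[0,1)$. As $H\to\infty$, there are instances with $\varepsilon_M=0<\varepsilon_J$ on which the LSTD($\lambda$) limit satisfies*

$$\|\tilde V-V\|\ge\Big(\frac8{\pi^3}-o(1)\Big)\Big(\frac{1-\lambda}{1+\lambda}\Big)^2H^2\varepsilon_J .$$

*On these instances $|\tilde J|<1$ and $\tilde V\ge0$, so clipping and the positive variance constraint have no effect.*

## 4. Lower Bounds

We now ask whether the same statistics could be put to better use.

Our examples end in three deterministic *tails* of length $\lfloor H/2\rfloor$. They pay totals of $-\frac13$, $0$ and $\frac13$, in equal instalments. The *lottery* $(p,s)$ enters them with probabilities $\frac{9s-3p}2$, $1-9s$ and $\frac{9s+3p}2$. It has mean $p$ and second moment $s$, and is well defined when $|p|/3\le s\le1/9$.

### 4.1 Estimators of Degree Two

Our main lower bound shows that the information needed to improve on (2) is absent from the LSTD matrices.

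**Theorem 7.** *For $H\ge H_0$ and $\varepsilon>0$, there are two instances in $\mathcal C_\infty(H,\varepsilon)$, with two features each for $J$ and $M$, such that every estimator of degree two has error at least $c\min\{1,H^2\varepsilon\}$ on one of them.*

We construct a feature $\psi$ that contributes order $H^2\varepsilon$ to $M$, while all its first moments and cross moments with the other features vanish. Negating $\psi$ then changes the answer but leaves the statistics intact.

*Proof.* **The chain.** Let $n=\lfloor H/2\rfloor-1$. Besides the tails, the states are $(t,b,\omega)$, where $0\le t\le n$, $b=\pm1$, and $\omega$ lies in a finite grid $\Omega\subset[-\frac1{100},\frac1{100}]^2$ chosen below.

An episode starts at $t=0$ with $b$ and $\omega$ independent and uniform, and these remain fixed. The reward is $1/H$ for $t<n$ and zero for $t=n$. The transitions are:

- From $t=0$, move to $t=1$ or play the lottery $(ba_0,\frac1{18}+bh_0)$, each with probability $\frac12$.
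- From $1\le t<n$, move to $t+1$.
- From $t=n$, play the lottery $(\omega_1+ba,\frac1{18}+\omega_2+bh)$.

For $t\ge1$, writing $\ell_t=(n-t)/H$, we have

$$J=\ell_t+\omega_1+ba,\qquad M=\ell_t^2+2\ell_t(\omega_1+ba)+\tfrac1{18}+\omega_2+bh.\tag{3}$$

**The features.** Let $\psi_t=t(n-t)$ and $\psi(t,b,\omega)=b\psi_t$. Let $e(t,b,\omega)=b\alpha(n/2-t)$ for $t\ge1$. Both functions vanish elsewhere. Put

$$f=J-\alpha\psi+e,\qquad m=M-\beta\psi .$$

Instance $\sigma=\pm1$ uses this chain with $\phi_J=(f,\sigma\psi)$ and $\phi_M=(m,\sigma\psi)$. Both instances lie in $\mathcal C_\infty(H,\varepsilon)$ if $0<\alpha n/2\le\varepsilon$ and the lotteries are well defined. Given $\alpha$, set

$$a=\frac{\alpha(n^2+1)}5,\qquad\beta=\frac{2a}H,\qquad h=\frac{\beta(n^2+1)}5-\frac{an}H.\tag{4}$$

**The statistics agree.** Only monomials with exactly one factor $\psi$ or $\psi'$ depend on $\sigma$. They are supported on the transitions $t\to t+1$. Each of these has reward $1/H$, is nonterminal, and occurs with probability $\frac12$ per episode.

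Let $bf_t$ and $bm_t$ be the parts of $f$ and $m$ that are odd in $b$. They do not depend on $\omega$. After averaging over $b$, it suffices to show that

$$\sum_{t=1}^{n-1}\psi_t\,y_{t+j}=0\qquad\text{for }y\in\{f,m\},\ j\in\{-1,0,1\}.\tag{5}$$

For $t\ge1$,

$$f_t=a-\alpha\psi_t+\alpha(n/2-t),\qquad m_t=h+2a\ell_t-\beta\psi_t.$$

Let sums run over $1\le t<n$, and put $Z=\sum\psi_t=(n^3-n)/6$. Then

$$\sum t\psi_t=\frac{nZ}2,\qquad\sum\psi_t^2=\frac{(n^2+1)Z}5,\qquad\sum\psi_t(\psi_t-\psi_{t+1})=Z.\tag{6}$$

Together with (4), these give

$$\begin{aligned}\sum\psi_tf_t&=Z\big(a-\tfrac{\alpha(n^2+1)}5\big)=0,&\sum\psi_t(f_t-f_{t+1})&=Z(-\alpha+\alpha)=0,\\ \sum\psi_tm_t&=Z\big(h+\tfrac{an}H-\tfrac{\beta(n^2+1)}5\big)=0,&\sum\psi_t(m_t-m_{t+1})&=Z\big(\tfrac{2a}H-\beta\big)=0.\end{aligned}$$

This proves (5) for $j=0,1$. Summation by parts gives

$$\sum\psi_t(y_{t-1}-2y_t+y_{t+1})=(n-1)(y_0+y_n)-2\sum y_t,$$

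so (5) holds for $j=-1$ provided that $y_0=-y_n+\frac2{n-1}\sum y_t$. Since

$$f_0=\tfrac12(a+a_0),\qquad m_0=2f_0/H+\tfrac12(h+2a\ell_1+h_0),$$

we can choose $a_0$ and then $h_0$ to meet this condition for both $f$ and $m$.

**The parameters.** Choose a rational $\alpha$ between $\frac12\alpha_0$ and $\alpha_0=\min\{\varepsilon/H,c_0/H^3\}$, where $c_0$ is a small absolute constant. Then $\Delta\triangleq\beta n^2$ is of order $\min\{H^2\varepsilon,c_0\}$. All of $a,h,a_0,h_0,f_t,m_t$ are rational and $O(\Delta)$. Hence the lotteries are well defined for small $c_0$.

Let $\Omega$ consist of the points of $(N^{-1}\mathbb Z)^2$ in $[-\frac1{100},\frac1{100}]^2$. Here $N$ is large and chosen so that this lattice contains each vector

$$d_t=(2f_t,\ 2m_t-4\ell_tf_t),\qquad1\le t<n.$$

As $|d_t|=O(\Delta)$, for small $c_0$ and each $t,b$, at least half of the points $\omega\in\Omega$ satisfy $\omega+bd_t\in\Omega$.

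**The variances differ.** For such $\omega$ and $n/4\le t\le3n/4$, pair $x=(t,b,\omega)$ with $\bar x=(t,-b,\omega+bd_t)$. By (3),

$$f(x)=f(\bar x),\qquad m(x)=m(\bar x),\qquad\psi(x)=-\psi(\bar x).$$

So $x$ in instance $+$ and $\bar x$ in instance $-$ have the same feature vector, and receive the same estimate. However,

$$|M(x)-M(\bar x)|=2\beta\psi_t\ge\tfrac38\Delta,\qquad|J(x)-J(\bar x)|\le\alpha n^2=O(\Delta/H).$$

Thus $|V(x)-V(\bar x)|\ge\Delta/4$ for $H\ge H_0$, and the two squared errors sum to at least $\Delta^2/32$. The map $x\mapsto\bar x$ is injective and preserves $\mu$. Its domain has mass at least $(n/2-1)/(4H)\ge c$. Summing over the domain completes the proof. ∎

### 4.2 Higher Degrees and the Direct Method

Moments of higher degree can be matched by adding a few rare episodes, at negligible cost in the norm $\|\cdot\|$. The details are in Appendix C.

**Corollary 8.** *Let $H\ge H_0$, $\varepsilon>0$ and $k\ge2$. Every estimator of degree $k$ has error at least $c\min\{1,H^2\varepsilon\}$ on some instance in $\mathcal C_2(H,\varepsilon)$. The constants do not depend on $k$.*

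Let $\delta=r+J'-J$ and $\tilde\delta=r+\tilde J'-\tilde J$. By the law of total variance,

$$\mathbb E[V-V'-\delta^2\mid x]=0.\tag{7}$$

Accordingly, the direct method finds $\hat V$ in a linear space $S_V$ such that $\mathbb E[g(\hat V-\hat V'-\tilde\delta^2)]=0$ for all $g\in S_V$. Corollary 8 applies to it whenever $S_V$ is spanned by fixed polynomials in the features.

The proof of the corollary uses rare states with large approximation errors. The direct method remains suboptimal without them, as we show in Appendix D.

**Proposition 9.** *For $H\ge H_0$ and all sufficiently small $\varepsilon>0$ (depending on $H$), there is an instance with $V\in S_V$, and with $J$ uniformly within $\varepsilon$ of $S_J$, on which the direct method has error at least $cH^{3/2}\varepsilon$. Its estimate lies in $[0,1]$ at every state.*

### 4.3 Arbitrary One-Step Estimators

**Theorem 10.** *For $H\ge H_0$ and $\varepsilon>0$, every one-step estimator has error at least $c\min\{1,H\varepsilon\}$ on some instance in $\mathcal C_\infty(H,\varepsilon)$.*

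The proof, in Appendix E, splits the edges of one graph into paths in two different ways. Single transitions reveal the edges but not the paths.

The same example forces an error of this order in estimating $J$. By Proposition 5, LSTD is therefore optimal for the mean among one-step estimators, up to a constant. The gap between degree two and unrestricted estimators appears only when we pass to the variance.

## 5. A Variance-Weighted Projected Equation

We now show that Theorem 10 is tight. Let $\mathcal V\subset[0,1]^X$ be nonempty, compact and convex, and let $\varepsilon_V$ be its distance from $V$. Keep $\tilde J$ from (2), and define

$$F(v,u)=\mathbb E\Big[\frac{v-u}{1+v}\,\big(v-v'-\tilde\delta^2\big)\Big].$$

Our estimate is any $\hat V\in\mathcal V$ satisfying

$$F(\hat V,u)\le0\qquad\forall u\in\mathcal V.\tag{8}$$

Equivalently, $\hat V$ is the projection of $\mathbb E[\tilde\delta^2+\hat V'\mid x]$ onto $\mathcal V$ with weights $\mu/(1+\hat V)$.

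Constrained projected equations were studied by Bertsekas (2011) and used for the variance by Tamar et al. The weight is that of Poisson quasi-likelihood (Wedderburn, 1974). Entropic losses have also been used in fitted value iteration (Ayoub et al., 2024) and for occupancy ratios (van der Laan and Kallus, 2026).

Here the weight serves a specific purpose. It produces a positive term proportional to $\tilde\delta^2$, which absorbs the error of replacing $\delta^2$ by $\tilde\delta^2$. The calculation is a relative entropy identity of the kind studied by Michel et al. (2005).

**Lemma 11.** *For all $u,v\in[0,1]^X$,*

$$\|v-u\|^2\le32\kappa^2\big(F(v,u)+2\|u-V\|^2+80\varepsilon_J^2\big).$$

*Proof.* Put $g=\log\frac{1+u}{1+v}$, $\chi(y)=e^y-1-y$, and

$$G=(1+u)\chi(-g)=v-u+(1+u)g.$$

Both $g$ and $G$ vanish at $x^*$. Using $(1+v)e^g=1+u$, at both $x$ and $x'$, we obtain the pointwise identity

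$$g(u-u'-\tilde\delta^2)-(e^g-1)(v-v'-\tilde\delta^2)=G-G'+(1+u')\chi(g-g')+\tilde\delta^2\chi(g).$$

We have $|g|\le\log2$. Also $\chi(y)\ge y^2/2+y^3/6\ge y^2/4$ for $y\ge-3/2$. Take expectations, apply (1) to $G$, and write $Y^2=\mathbb E[g^2\tilde\delta^2]$. This yields

$$\mathbb E[g(u-u'-\tilde\delta^2)]+F(v,u)\ge\tfrac14\big(D(g)^2+Y^2\big).\tag{9}$$

By (7), the first term on the left equals

$$\mathbb E\big[g\big((u-V)-(u-V)'\big)\big]+\mathbb E\big[2g\tilde\delta(\delta-\tilde\delta)+g(\delta-\tilde\delta)^2\big].$$

Proposition 5 gives $\mathbb E(\delta-\tilde\delta)^2\le D(\tilde J-J)^2\le16\varepsilon_J^2$. By Lemma 2 and Cauchy–Schwarz, the last display is at most

$$D(g)\|u-V\|+8\varepsilon_JY+16\varepsilon_J^2\le\tfrac18D(g)^2+2\|u-V\|^2+\tfrac14Y^2+80\varepsilon_J^2 .$$

Substituting in (9) cancels $Y^2$ and leaves

$$D(g)^2\le8\big(F(v,u)+2\|u-V\|^2+80\varepsilon_J^2\big).$$

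Finally, $\|v-u\|\le2\|g\|\le2\kappa D(g)$. ∎

**Theorem 12.** *A solution of (8) exists, and every solution satisfies*

$$\|\hat V-V\|\le(1+8\kappa)\varepsilon_V+51\kappa\,\varepsilon_J .$$

*Proof.* We can write $F(v,u)=(v-u)^T\Gamma(v)$ with $\Gamma$ continuous. By Brouwer's theorem, the map sending $v$ to the Euclidean projection of $v-\Gamma(v)$ onto $\mathcal V$ has a fixed point. This point solves (8). For any solution, apply Lemma 11 with $v=\hat V$ and with $u$ the point of $\mathcal V$ closest to $V$. ∎

To finish the proof of Theorem 4, clip the functions $m-[f]^2$, for $m\in S_M$ and $f\in S_J$, to $[0,1]$. Let $\mathcal V$ be their closed convex hull. Then $\varepsilon_V\le\varepsilon_M+2\varepsilon_J$, and (8) defines a one-step estimator with error $O(\min\{1,H\varepsilon\})$ on $\mathcal C_2(H,\varepsilon)$.

On $\mathcal C_\infty(H,\varepsilon)$ with $\varepsilon\le1$, it suffices to use the $[0,1]$-valued quadratic polynomials in the features. Indeed, if $|f-J|\le\varepsilon$, then $(M-f^2+3\varepsilon)/(1+6\varepsilon)$ is such a polynomial and lies within $6\varepsilon$ of $V$.

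### 5.1 An Online Algorithm

Suppose that $\mathcal V=\{\phi_V^Tw:w\in W\}$, where $W$ is compact and convex with diameter $R$. Given $w_1\in W$ and independent transitions $(x_k,x_k')$ distributed as $(x,x')$, write $v_k=\phi_V^Tw_k$ and update

$$w_{k+1}=\operatorname{Proj}_W\Big[w_k+\xi\,\phi_V(x_k)\,\frac{\tilde\delta_k^2+v_k(x_k')-v_k(x_k)}{1+v_k(x_k)}\Big].\tag{10}$$

This differs from the constrained direct method only in the denominator. By Proposition 9, the constraint alone would not suffice.

**Theorem 13.** *Let $L=(1+\max\tilde\delta^2)\max_x|\phi_V(x)|$ and $\xi=R/(L\sqrt N)$. The expected value of $\|\frac1N\sum_{k=1}^Nv_k-V\|$ is at most*

$$(1+8\kappa)\varepsilon_V+51\kappa\,\varepsilon_J+6\kappa\sqrt{RL}\,N^{-1/4}.$$

The proof is in Appendix F.

## 6. Conclusion

In its dependence on the horizon, the method of Tamar et al. is optimal among estimators of bounded degree. Among all one-step estimators it can be improved by a factor of order $H$, and no further. After this improvement, the variance has the same order of approximation factor as the mean.

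These are worst-case statements about bias. The bounds of Section 4 do not apply to estimators that use whole trajectories or a time index absent from the features. For example, Monte Carlo regression converges to the projections of $J$ and $M$. We have also not optimized the statistical term in Theorem 13, nor addressed the cost of projecting onto $W$, which may involve a constraint for every state.

# Supplementary Material

## A. Proof of Lemma 2

Applying (1) to $gf$ gives

$$\mathbb E[g(f-f')]=\textstyle\sum_x\nu(x)g(x)f(x)+\mathbb E[(g'-g)f'].$$

Applying it to $f^2$ gives $\sum_x\nu(x)f(x)^2+\mathbb Ef'^2=\|f\|^2$. The first claim now follows from Cauchy–Schwarz, and the second by taking $g=f$.

The inequality of Fan, Taussky and Todd (1955) states that if $y_0=y_{\tau+1}=0$, then

$$\sum_{t=0}^\tau(y_{t+1}-y_t)^2\ge4\sin^2\frac\pi{2(\tau+1)}\sum_{t=1}^\tau y_t^2 .$$

Let $y_1,\dots,y_\tau$ be the values of $f$ along an episode, so that $\tau\le H$. Averaging over episodes and dividing by $\bar\tau$ gives $D(f)^2\ge\kappa^{-2}\|f\|^2$. ∎

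## B. Proof of Proposition 6

Let $P^{(\lambda)}=\sum_{k\ge1}p_kP^k$, where $p_k=(1-\lambda)\lambda^{k-1}$. The multistep equations are

$$\tilde J=\Pi_J\big[(I-\lambda P)^{-1}r+P^{(\lambda)}\tilde J\big],\qquad\tilde M=\Pi_M\big[(I-\lambda P)^{-1}(r^2+2rP\tilde J)+P^{(\lambda)}\tilde M\big].$$

Here $\Pi_J,\Pi_M$ are the projections in $\|\cdot\|$, and $r$ multiplies pointwise. The errors $e=\tilde J-J$ and $d=\tilde M-M$ thus satisfy

$$\Pi_J(I-P^{(\lambda)})e=0,\qquad\Pi_M\big[(I-P^{(\lambda)})d-2(I-\lambda P)^{-1}rPe\big]=0.\tag{11}$$

Take two deterministic corridors $(t,b)$, with $1\le t<H$, $b=\pm1$ and reward $1/H$. An episode starts at $t=1$ with uniform $b$. From $t=H-1$ it moves to one of two equally likely final states, with rewards $\pm1/H$. On the corridors, $J=1-t/H$ and $V=H^{-2}$.

Let $\psi_t=\sin(\pi t/H)$ and $\gamma_t=\cos(\pi t/H)$ for $1\le t<H$, both extended by zero. Both feature sets contain the indicators of the final states. The other features are supported on the corridors. They are $J+\eta b\gamma_t$ and $b\psi_t$ for $S_J$, and $M$ and $b\psi_t$ for $S_M$. Thus $\varepsilon_M=0$ and $\varepsilon_J\le\eta\|b\gamma\|\le\eta\|b\psi\|$.

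Testing (11) with the indicators gives $e=d=0$ at the final states. On the corridors, write

$$\tilde J=w(J+\eta b\gamma_t)+\alpha b\psi_t,\qquad\tilde M=w_1M+\beta b\psi_t.$$

The solution is continuous in $\eta$ and exact at $\eta=0$. Choose $\eta>0$ so small that $|w-1|\le1/H$, $|\tilde J|<1$, and $\tilde V>0$ on the corridors.

Let $\langle y,z\rangle=\sum_{t=1}^{H-1}y_tz_t$, and let $P$ act as the shift. Testing (11) with $b\psi_t$ removes all terms that are even in $b$, and leaves

$$\begin{aligned}\alpha\langle\psi,(I-P^{(\lambda)})\psi\rangle&=-w\eta\langle\psi,(I-P^{(\lambda)})\gamma\rangle,\\ \beta\langle\psi,(I-P^{(\lambda)})\psi\rangle&=\frac2H\sum_{k\ge1}\lambda^{k-1}\langle\psi,P^k(w\eta\gamma+\alpha\psi)\rangle.\end{aligned}$$

For fixed $k$, as $H\to\infty$,

$$\begin{aligned}H\langle\psi,(I-P^k)\psi\rangle&=\tfrac H2\textstyle\sum_{t\in\mathbb Z}(\psi_{t+k}-\psi_t)^2\to\pi^2k^2/4,\\ \langle\psi,(I-P^k)\gamma\rangle&=\textstyle\sum_t\gamma_t(\psi_t-\psi_{t-k})\to\pi k/2,\\ \langle\psi,P^k\psi\rangle/H&\to1/2.\end{aligned}$$

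These quantities are bounded in absolute value by $\pi^2k^2$, $\pi k$ and $1$, respectively, so dominated convergence applies to the sums over $k$. Also $|\langle\psi,P^k\gamma\rangle|\le H$. Using $\sum kp_k=\frac1{1-\lambda}$ and $\sum k^2p_k=\frac{1+\lambda}{(1-\lambda)^2}$, we get

$$\frac\alpha\eta\sim-\frac{2H}\pi\cdot\frac{1-\lambda}{1+\lambda},\qquad\frac\beta\eta\sim-\frac{8H^2}{\pi^3}\Big(\frac{1-\lambda}{1+\lambda}\Big)^2 .$$

The odd part of $\tilde V-V$ is $b\big(\beta\psi_t-2wJ(w\eta\gamma_t+\alpha\psi_t)\big)$, and it is orthogonal to the even part. Therefore

$$\|\tilde V-V\|\ge\big(|\beta|-O(H\eta)\big)\|b\psi\|,$$

which gives the claim. Since the solution is not exact, $\varepsilon_J>0$. ∎

## C. Proof of Corollary 8

Start from the instances of Theorem 7 with parameter $\varepsilon/2$. Let $Q_\sigma$ be the measure on $\mathbb R^4\times\mathbb R^4$ that gives the expected count per episode of each pair $(\phi,\phi')$, over nonterminal transitions with reward $1/H$. All other transitions look the same in both instances. The moments of $Q_--Q_+$ of degree at most two vanish.

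Fix a finite set $\Lambda\subset\mathbb R^8$ on which the monomials of degree at most $k$ are linearly independent. For $s\ge1$, there is a signed measure $\pi_s$ on $s\Lambda$ with the same moments as $Q_--Q_+$ up to degree $k$. Rescaling to $\Lambda$ divides a moment of degree $j$ by $s^j$. Hence $\pi_s$ can be chosen with total variation $O(s^{-3})$. In this proof, implied constants may depend on everything except $s$.

For each atom $(z,z')$ of $\pi_s$ with weight $p>0$, add the following deterministic episodes. They use new states with reward $1/H$, and each has initial weight $p$.

- To instance $+$, add a two-state episode with feature vectors $z,z'$.
- To instance $-$, add a one-state episode with feature vector $z'$.

For $p<0$, exchange the instances and use weight $|p|$. Then renormalize the initial distributions, which have received equal total weight.

The added terminal transitions coincide in the two instances, and the added nonterminal ones differ by $\pi_s$. So all statistics of degree at most $k$ now agree, as does $\bar\tau$.

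The new states have mass $O(s^{-3})$ and features of size $O(s)$. They add $O(1/s)$ to the squared errors of the linear approximations used in Theorem 7. For large $s$, both instances therefore lie in $\mathcal C_2(H,\varepsilon)$, and the old states keep at least half their mass. The last step of the proof of Theorem 7 applies unchanged. ∎

## D. Proof of Proposition 9

Let $n=\lfloor H/2\rfloor-1$ and $\theta=n^{-1/2}$. The state at time $0\le t\le n$ is $(b,z_1,\dots,z_t)$, whose entries are independent uniform signs. These states have zero reward. Put $s_t=z_1+\dots+z_t$. At $t=n$, play the lottery $(\frac16\sin(\theta s_n),\frac19)$. Before the tails,

$$J=\tfrac16\sin(\theta s_t)\cos^{n-t}\theta,\qquad V=\tfrac19-J^2\ge\tfrac1{12}.$$

For $t<n$ we have $\delta=\frac16z_{t+1}\cos(\theta s_t)\sin\theta\cos^{n-t-1}\theta$. With $z_0=0$, it follows that

$$\mathbb E[\delta(z_{t+1}-z_t)\mid t,b]=\tfrac16\sin\theta\cos^{n-1}\theta\triangleq\rho\ge c/\sqrt H .$$

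Let $S_J$ be spanned by $J+\varepsilon bz_t$. Let $S_V$ be spanned by $V$ and $b\psi_t$, where $\psi_t=t(n-t)$. Both $bz_t$ and $b\psi_t$ are set to zero on the tails.

Write $\tilde J=w(J+\varepsilon bz_t)$ and $\hat V=w_1V+\beta b\psi_t$. As $\varepsilon\to0$, continuity gives $w,w_1\to1$ and $\beta\to0$. Hence $0\le\hat V\le1$ for small $\varepsilon$.

For $t<n$ we have $\tilde\delta=w\big(\delta+\varepsilon b(z_{t+1}-z_t)\big)$. Testing the direct equation with $b\psi_t$ gives

$$\beta\sum\psi_t(\psi_t-\psi_{t+1})=2w^2\varepsilon\rho\sum\psi_t,$$

so $\beta=2w^2\varepsilon\rho$ by (6). Since $V$ is orthogonal to $b\psi$ and $\|b\psi\|\ge cH^2$, the error is at least $cH^{3/2}\varepsilon$. ∎

## E. Proof of Theorem 10

Let $n=\lfloor H/10\rfloor$, $\eta=\min\{\varepsilon,1/H\}$ and $A=\eta n/2$. For $y\in\mathbb Z_{4n}$, put

$$p(y)=\tfrac16+A\cos\frac{\pi y}{2n}.$$

Then $\frac1{10}\le p\le\frac13$ and $|p(y+1)-p(y)|\le\eta$.

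Consider the cylinder of sites $(i,y)$, with $0\le i\le2n$ and $y\in\mathbb Z_{4n}$. Let $u_i=\min\{i,2n-i\}$. For $\sigma=\pm1$ and $y_0\in\mathbb Z_{4n}$, define a path from $(0,y_0)$ to $(2n,y_0)$ by the moves

$$(i,\,y_0+\sigma u_i)\to(i+1,\,y_0+\sigma u_i)\to(i+1,\,y_0+\sigma u_{i+1}),\qquad0\le i<2n.$$

In instance $\sigma$, an episode chooses $y_0$ and a direction uniformly. It traverses that path with zero reward, and then plays the lottery $(p(y_0),\frac19)$. The state records the path, the direction and the position. On the cylinder, $J=p(y_0)$ and $M=\frac19$.

The features depend only on the site. They are $\phi_M=M$ and $\phi_J=(f_+,f_-)$, where $f_\sigma(i,y)=p(y-\sigma u_i)$ on the cylinder and $f_\pm=J$ on the tails. Along a path of instance $\sigma$, the quantity $y-\sigma u_i$ differs from $y_0$ by at most one. Thus $|f_\sigma-J|\le\eta$, and both instances lie in $\mathcal C_\infty(H,\varepsilon)$.

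For either $\sigma$, the paths cover exactly once each horizontal edge and each vertical edge in columns $1,\dots,2n$. Each site $(0,y)$ or $(2n,y)$ ends exactly one directed path, and is then followed by the lottery $(p(y),\frac19)$. So the two instances have the same one-step law, and receive the same estimate as a function of the site.

Now

$$f_+-f_-=2A\sin\frac{\pi y}{2n}\sin\frac{\pi u_i}{2n}.$$

At least $n$ columns have $u_i\ge n/2$. Each has mass at least $2/H$, distributed uniformly in $y$. Hence $\|f_+-f_-\|\ge A\sqrt{2n/H}$.

On the cylinder, $f_++f_-\ge\frac15$, and the variance in instance $\sigma$ is within $\eta$ of $\frac19-f_\sigma^2$. By the triangle inequality, the errors in the two instances sum to at least

$$\tfrac15A\sqrt{2n/H}-2\eta\ge cH\eta$$

for $H\ge H_0$. The same argument with $f_\sigma$ in place of $\frac19-f_\sigma^2$ gives the bound for $J$. ∎

## F. Proof of Theorem 13

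We use the standard analysis of projected gradient steps (Zinkevich, 2003). Let $u=\phi_V^Tw^*$ be the point of $\mathcal V$ closest to $V$, with $w^*\in W$. Write (10) as $w_{k+1}=\operatorname{Proj}_W[w_k-\xi g_k]$. Then $|g_k|\le L$, and

$$|w_{k+1}-w^*|^2\le|w_k-w^*|^2-2\xi g_k^T(w_k-w^*)+\xi^2L^2 .$$

Given $w_k$, the mean of $g_k^T(w_k-w^*)$ is $F(v_k,u)$. Summing over $k$ shows that the expected value of $\frac1N\sum_kF(v_k,u)$ is at most

$$\frac{R^2}{2\xi N}+\frac{\xi L^2}2=\frac{RL}{\sqrt N}.$$

By Lemma 11 and convexity, the expected value of $\|\frac1N\sum_kv_k-u\|^2$ is at most

$$32\kappa^2\big(RL/\sqrt N+2\varepsilon_V^2+80\varepsilon_J^2\big).$$

Taking square roots and adding $\|u-V\|=\varepsilon_V$ completes the proof. ∎
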